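# How Much of the Policy Tree Survives Small Income Risk? The Consumption Jumps of an Impatient Saver with a Safety Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consumption floor makes optimal consumption discontinuous in wealth, and without risk the jumps can accumulate at the rate of one per remaining period. This paper determines how many of them survive a small amount of income risk. We assume CRRA utility, a gross return $R>1$, an impatient agent ($\beta R<1$), and i.i.d. income with mean below the floor and smooth bell-shaped noise of scale $\sigma$, such as lognormal noise. As $\sigma\to0$, uniformly in the number $n$ of remaining periods, the optimal consumption function has

$$\min\Big\{n,\ \Big\lfloor \frac{\log\big(D/(d^*\sigma)\big)}{\log R}+o(1)\Big\rfloor\Big\}$$

discontinuities. The constant $D$ comes from a scalar equation, and $d^*$ is the critical value of an explicit nonlinear recursion. At long horizons the leading term depends only on $\sigma$ and the interest rate. The certainty-equivalent policy keeps all $n$ jumps, whereas one step of rollout with exact integration gives the correct count up to a bounded error.

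**Keywords:** consumption floor, non-convex dynamic programming, policy tree, secondary kinks, small noise, rollout

**JEL codes:** C61, C63, D15, E21

## 1 Introduction

Since Hubbard et al. (1995), social insurance has commonly entered life-cycle models as a guaranteed minimum of cash on hand. The guarantee makes the saving problem non-convex, and consumption drops wherever a little more wealth persuades the agent to postpone relying on it. Liu and Iskhakov (2026) organize the resulting deterministic policy as a tree of affine segments and compute it with their policy-tree descendant (PTD) algorithm. They also use the deterministic tree to approximate models with income risk. This raises a question: how much of that tree is present in the solution of the stochastic model?

The qualitative effect of risk is well known. In the work closest to ours, Iskhakov et al. (2017) show how kinks accumulate in a deterministic retirement model, and illustrate numerically that taste and income shocks can smooth them away. Gallipoli and Nesheim (2013) study when shocks make a non-convex problem behave like a standard one, and Wellschmied (2021) analyzes saving under an asset test with income risk. Nishimura et al. (2006) and Clausen and Strub (2020) justify first-order conditions without concavity. To our knowledge, no earlier result counts the discontinuities that remain at a given level of risk.

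We obtain this count for an impatient CRRA agent who earns a positive interest rate and faces small, smooth, i.i.d. risk around a mean income below the floor. The $k$-th deterministic jump has size close to $DR^{-k}$. We prove that there is a sharp constant $d^*$ such that, asymptotically, a jump survives if its size exceeds $d^*\sigma$ and vanishes if its size is smaller. No jump splits and no new jump appears. Thus about $\log(1/\sigma)/\log R$ jumps remain, however long the horizon.

The same law, with different constants, holds for rollout policies that integrate over a fixed positive number of future shocks. Their constants increase to $d^*$ as the rollout deepens.

Continuity in $\sigma$ does not give these results, because the last surviving jump lies ever deeper in the tree as $\sigma\to0$. We follow each jump through backward induction and magnify its neighborhood by $1/\sigma$. In the limit, each period smooths the jump by a convolution and sharpens it again by a maximization.

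Several ideas in the proof come from elsewhere. The maximization is the variational formula for Burgers' equation (Hopf, 1950). Alternating it with a convolution resembles viscous operator splitting (Karlsen and Risebro, 1997), and magnifying a shock layer is standard in the theory of viscous limits (Goodman and Xin, 1992). The comparison that makes the threshold unique uses the peakedness order of Birnbaum (1948).

Section 2 sets up the model and Section 3 solves its deterministic version. Section 4 states the results under risk, and Section 5 concludes. Proofs not given in the text are in Appendix A.

## 2 Life-Cycle Model with a Floor and Small Income Risk

The agent has cash on hand $x\ge\underline x$, where $\underline x$ is the floor, and lives for $n$ periods after the current one. She cannot borrow. Utility satisfies $u'(c)=c^{-\gamma}$ with $\gamma>0$, and we normalize $u(\underline x)=0$. The discount factor is $\beta>0$, the gross return is $R$, and income $Y=y+\sigma Z$ is i.i.d. over time.

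We take as the choice variable $z=R(x-c)+y$, the expected cash on hand next period before transfers. Then $V_0=u$ and

$$V_n(x)=\max_{y\le z<y+Rx}J_x(z),\qquad J_x(z)=u\Big(x-\frac{z-y}{R}\Big)+\beta\,\mathbb E\,V_{n-1}\big(\max\{z+\sigma Z,\underline x\}\big).\tag{1}$$

Let $z_n(x)$ be the largest maximizer and $c_n(x)$ the corresponding consumption, with $c_0(x)=x$. We write $N_n(\sigma)$ for the number of discontinuities of $c_n$ on $[\underline x,\infty)$.

**Assumption 1 (impatience and smooth noise).**

(i) $R>1$, $\beta R<1$ and $0<y<\underline x$.

(ii) For all small $\sigma>0$ we have $Y\ge0$ and $\mathbb EZ=0$, and $Z$ has a density $f_\sigma\in C^3(\mathbb R)$. For every $m\ge 0$ and $0\le i\le3$, the integrals $\int|t|^m|f^{(i)}_\sigma(t)|\,dt$ are bounded uniformly in $\sigma$.

(iii) As $\sigma\to0$, $f_\sigma^{(i)}\to\varphi^{(i)}$ in $L^1$ for $0\le i\le3$. Here $\varphi$ is an even $C^3$ density with $\varphi'<0$ on $(0,\infty)$ and $\varphi''(0)<0$.

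**Example 1 (lognormal income).** The i.i.d. specification of Liu and Iskhakov (2026) has $y=1$ and $Y=\exp(\sigma G-\sigma^2/2)$, with $G$ standard normal. Let $\varphi$ be the standard normal density. At $t=(Y-1)/\sigma$, the derivative $f_\sigma^{(i)}(t)$ equals $\varphi(G)Y^{-i-1}$ times a polynomial in $(G,\sigma)$. This gives the moment bounds and the locally uniform convergence $f_\sigma^{(i)}\to\varphi^{(i)}$, and hence (ii) and (iii).

Assumption 1 is in force throughout. The letter $C$ and the constants in $O(\cdot)$ depend only on the primitives unless stated otherwise. In particular, they never depend on $n$ or $\sigma$.

## 3 The Deterministic Policy Tree

Put $\lambda=(\beta R)^{1/\gamma}<1$, $\mu=\lambda/R$ and $\kappa=1-\mu$. An agent with certain income who follows the Euler equation and exhausts her wealth $k$ periods from now consumes

$$c^k(x)=\frac{x+h_k}{A_k},\qquad A_k=\sum_{j=0}^k\mu^j,\qquad h_k=y\sum_{j=1}^kR^{-j}.$$

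These are the policy segments of PTD. Their slopes satisfy $\kappa<1/A_k=\kappa+O(\mu^k)$. The gap between consecutive segments is

$$\delta_k(x):=c^{k-1}(x)-c^k(x)=\frac{\lambda^kc^k(x)-y}{R^kA_{k-1}}=\frac{\lambda^kc^{k-1}(x)-y}{R^kA_k}.\tag{2}$$

The function $H(c)=u(c)-u'(c)(c-y)$ is strictly increasing for $c>y$, negative at $\underline x$, and positive for large $c$. Let $\bar c>\underline x$ be its zero, and set

$$\bar x=\bar c/\kappa,\qquad D=\kappa(\bar c-y).$$

By (2),

$$R^k\delta_k(x)\to D\quad\text{whenever }k\to\infty\text{ and }\lambda^kx\to\bar x.\tag{3}$$

The next lemma is the counterpart, for the floor model, of the explicit retirement solution in Iskhakov et al. (2017).

**Lemma 1 (deterministic jumps).** *Let $\sigma=0$. There are points $\underline x=x_0<x_1<x_2<\cdots$, independent of $n$, with $\lambda^kx_k\to\bar x$ and the following properties. Put $I_{n,k}=[x_k,x_{k+1}]$ for $k<n$ and $I_{n,n}=[x_n,\infty)$. The optimal consumption levels at $x$ are exactly the $c^k(x)$ with $x\in I_{n,k}$. For $k\ge1$, the corresponding choice $z$ lies in the interior of $I_{n-1,k-1}$.*

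Hence $N_n(0)=n$, and the $k$-th jump has size $(D+o(1))R^{-k}$. To interpret this size, note that staying off the floor at date $k$ requires about $\bar c-y$ in extra resources at that date. Current consumption falls by the fraction $\kappa$ of their present value.

## 4 The Policy Tree under Income Risk

### 4.1 The endogenous grid

For $\sigma>0$, define $\hat c_n(z)\in(0,\infty]$ and $\chi_n(z)$ by

$$u'(\hat c_n(z))=\mathbb E\big[u'(c_{n-1}(z+\sigma Z))\,\mathbf 1\{z+\sigma Z\ge\underline x\}\big],\qquad \chi_n(z)=\frac{z-y}{R}+\frac{\hat c_n(z)}{\lambda}.$$

The function $\chi_n$ is the endogenous grid map of Carroll (2006).

**Lemma 2 (first-order condition and bounds).** *Let $\sigma>0$ and $n\ge1$.*

*(a) The function $z_n$ is nondecreasing and right-continuous. The value $V_n$ is Lipschitz, with $V_n'=u'(c_n)$ almost everywhere.*

*(b) The derivative*

$$J_x'(z)=R^{-1}\big[u'(\hat c_n(z)/\lambda)-u'(x-(z-y)/R)\big]\tag{4}$$

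*has the sign of $x-\chi_n(z)$. If $z=z_n(x)>y$, then $\chi_n(z)=x$ and, for every $j\ge0$,*

$$c_n(x)-c^{j+1}(x)=\rho_j\big[\hat c_n(z)-c^j(z)\big],\qquad \rho_j:=\frac{A_j}{RA_{j+1}}<\frac1R.\tag{5}$$

*(c) We have $x/A_n\le c_n(x)\le x$ and $|c_n(x)-c^n(x)|\le C$. Consequently $z_n(x)=\lambda x+O(1+\mu^nx)$.*

Part (c) is a form of the asymptotic linearity known in concave models (Ma and Toda, 2022).

Part (b) gives our test for jumps. The policy is continuous as long as $z_n(x)$ stays in a subinterval of $(y,\infty)$ on which $\chi_n$ is strictly increasing. A point $z>y$ with $\chi_n'(z)<0$ is never chosen, so the policy must jump to pass it.

### 4.2 A limiting descendant operator

Suppose that next-period consumption falls by $\sigma\Phi'(t)$ below a line of slope $\kappa$ at distance $\sigma t$ from some point. To first order, $\lambda\chi_n'$ is then $1-(\Phi*\varphi)''$. This suggests the following operator, which Appendix A derives from (1).

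**Definition 1.** For a Lipschitz function $\Phi:\mathbb R\to\mathbb R$, let

$$(\mathcal T\Phi)(t)=\frac1{R\lambda}\max_{s\in\mathbb R}\Big\{(\Phi*\varphi)(s)-\tfrac12(s-\lambda t)^2\Big\}-\text{const},$$

with the constant chosen so that $(\mathcal T\Phi)(0)=0$. For $d>0$ and $L\ge1$, put

$$\Phi_{d,0}(t)=\tfrac d2|t|,\qquad \Phi_{d,L}=\mathcal T\Phi_{Rd,L-1},\qquad S_L(d)=(\Phi_{Rd,L-1}*\varphi)''(0).$$

Thus $\Phi_{d,L}'$ is the shape of a drop of total height $d$ after $L$ periods of risk.

Let $\mathcal K_d$ be the set of even convex functions that vanish at zero and whose derivative on $(0,\infty)$ is concave with limit $d/2$. Write $\|\Phi\|_\ell=\sup_t|\Phi(t)|/(1+\ell+|t|)$.

**Lemma 3 (critical heights).**

*(a) If $\Phi,\tilde\Phi$ are $R\ell$-Lipschitz, their images under $\mathcal T$ are $\ell$-Lipschitz, and $\|\mathcal T\Phi-\mathcal T\tilde\Phi\|_\ell\le C_0\|\Phi-\tilde\Phi\|_{R\ell}$ with $C_0$ independent of $\ell$.*

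*(b) For $\Phi\in\mathcal K_d$, the function $q=(\Phi*\varphi)''$ is even and positive, with $q'<0$ on $(0,\infty)$ and $q''(0)<0$.*

*(c) Each $\Phi_{d,L}$ lies in $\mathcal K_d$. As $L\to\infty$, these functions converge in $\|\cdot\|_d$ to some $\Phi_{d,\infty}\in\mathcal K_d$.*

*(d) Put $S_\infty(d)=(\Phi_{Rd,\infty}*\varphi)''(0)$. For each $1\le L\le\infty$ there is $d_L\in(0,\infty)$ such that $S_L(d)<1$ for $d<d_L$ and $S_L(d)>1$ for $d>d_L$. Moreover,*

$$\frac1{R\varphi(0)}=d_1<d_2\le d_3\le\cdots,\qquad d_L\to d_\infty=:d^*.$$

These constants depend only on $R$, $\lambda$ and $\varphi$.

### 4.3 The number of discontinuities

**Theorem 1 (surviving jumps).** *Under Assumption 1, let*

$$K(\sigma)=\frac{\log\big(D/(d^*\sigma)\big)}{\log R}.$$

*For every $\varepsilon>0$ there is $\sigma_0>0$ such that, for all $0<\sigma<\sigma_0$ and all $n\ge1$,*

$$\min\{n,\lfloor K(\sigma)-\varepsilon\rfloor\}\le N_n(\sigma)\le\min\{n,\lfloor K(\sigma)+\varepsilon\rfloor\}.$$

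*The $k$-th discontinuity from the left lies in $[(1-\varepsilon)x_k,(1+\varepsilon)x_k]$.*

The count is therefore exact unless $K(\sigma)$ is within $\varepsilon$ of an integer.

**Corollary 1.1.** *Under Assumption 1, as $\sigma\to0$,*

$$\sup_nN_n(\sigma)=\frac{\log(1/\sigma)}{\log R}+O(1).$$

*For $n\ge K(\sigma)$, the last discontinuity lies at wealth of order $\sigma^{-\log(1/\lambda)/\log R}$.*

*Proof.* Combine Theorem 1 with $x_k\sim\bar x\lambda^{-k}$. ∎

Within Assumption 1, preferences, the level of the floor and the shape of the noise affect only the bounded term of the count.

For orientation, take Example 1 with log utility, $R=1.1$, $\beta=0.9$ and $\underline x=3$. Then $\bar c\approx7.08$, $D\approx0.608$ and $d^*>\sqrt{2\pi}/R$, so $K(0.1)<10.4$. A deterministic life of 50 periods has 49 jumps. This calculation only evaluates the asymptotic formula, since we have no explicit value of $\sigma_0$.

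### 4.4 PTD-SCEQ, PTD-OSA and deeper rollouts

Let $V_n^{[0]}$ be the deterministic value function. For $L\ge1$, set $V_0^{[L]}=u$ and define $V_n^{[L]}$ by (1) with continuation value $V_{n-1}^{[L-1]}$. Let $N_n^{[L]}(\sigma)$ count the discontinuities of the associated policy.

The case $L=0$ is the PTD-SCEQ policy of Liu and Iskhakov (2026), which builds on Cai and Judd (2023). It has $n$ jumps for every $\sigma$. The case $L=1$ is their PTD-OSA policy, a one-step rollout (Bertsekas, 2025), with the exact expectation in place of quadrature.

**Theorem 2 (rollouts).** *Under Assumption 1, for each fixed $L\ge1$, Theorem 1 holds for the $L$-step policy with $N_n^{[L]}$ in place of $N_n$ and $d_L$ in place of $d^*$.*

For small $\sigma$, one exact expectation thus brings the count within a bounded distance of the true count at every horizon. Its threshold $d_1$ is strictly too low, because it ignores the smoothing that the jump has undergone at later dates.

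## 5 Conclusion

For an impatient CRRA saver facing small, smooth, i.i.d. income risk, the optimal policy retains the jumps of the deterministic tree to a depth of about $\log(1/\sigma)/\log R$ and is continuous beyond it. The cutoff is sharp and uniform in the horizon.

The result is asymptotic, and $d^*$ is characterized as a limit rather than in closed form. We have not treated $\beta R\ge1$, which includes most of the parameter draws in Liu and Iskhakov (2026). The proof also needs an income density, so it does not cover a fixed quadrature rule. Persistent income is a natural next case, because a shock then moves the next period's switching points as well as the agent's cash.

## Appendix A Mathematical Proofs

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Number dates from zero, and let $k\le n$ be the first date at which an optimal path has zero saving. Positive saving that leads to cash $\underline x$ is dominated by zero saving. Hence cash exceeds $\underline x$ at dates $1,\dots,k$, and the Euler equation holds up to date $k$. Consumption at date $j\le k$ is therefore $\lambda^jc^k(x)$, and $\lambda^kc^k(x)\ge\underline x$.

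Call this *plan $k$*, and call it admissible when the last inequality holds. Every admissible plan is feasible, because it consumes at least $\underline x>y$ at each date. At $x=\underline x$ only plan 0 is admissible, since any other would begin by consuming more than $\underline x$. The continuation after date $k$ thus has value zero. So $V_n$ is the maximum, over admissible $k\le n$, of

$$v^k(x)=\sum_{j=0}^k\beta^ju(\lambda^jc^k(x)),\qquad\text{where }(v^k)'=u'(c^k).$$

Where plan $k\ge1$ is admissible, (2) gives $\delta_k>0$. There plan $k-1$ is also admissible, and $v^k-v^{k-1}$ is strictly increasing. The two tangent-line inequalities for $u$, together with (2), give

$$\beta^kH(\lambda^kc^k)<v^k-v^{k-1}<\beta^kH(\lambda^kc^{k-1}).$$

The difference is negative when $\lambda^kc^k=\underline x$, since plan $k$ then consumes less before date $k$ and gains nothing at date $k$. It is positive when $\lambda^kc^k=\bar c$. So it has a unique zero $x_k$, and

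$$\lambda^kc^k(x_k)<\bar c<\lambda^kc^{k-1}(x_k).$$

It follows that $x_1>\underline x$ and $c^k(x_k)<\bar c\lambda^{-k}<c^k(x_{k+1})$, so the $x_k$ increase. The outer terms of the last display differ by $O(\mu^k)$, so $\lambda^kx_k\to\bar x$. Comparing consecutive plans now identifies the optimal ones.

Finally, if plan $k\ge1$ is optimal, then plan $k-1$ is optimal at its next state $z>\underline x$. Every optimal consumption at $z$ must satisfy the Euler equation with today's consumption, so it is unique. Hence $z$ is not an endpoint of $I_{n-1,k-1}$. ∎

*Proof of Lemma 2.* We use induction on $n$. The continuation value is Lipschitz, so its convolution with the income density is $C^1$. Together with $u'(0+)=\infty$ and $\beta\lambda^{-\gamma}=1/R$, this gives existence of a maximizer and (4).

At an interior maximizer, $\lambda c_n(x)=\hat c_n(z)$. The budget constraint gives $A_{j+1}c^{j+1}(x)=c_n(x)+A_jc^j(z)/R$. Since $A_{j+1}=1+\mu A_j$, (5) follows.

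If saving $a=x-c$ is positive, then $Y\ge0$ gives $\lambda c=\hat c_n(z)\ge Ra/A_{n-1}$. This is equivalent to $c\ge x/A_n$, which also holds when $a=0$. In particular $c_n-c^n\ge-y/(R-1)$.

Maximizers are nondecreasing in $x$ because $u(x-a)$ has strictly increasing differences, as in Theorem 3 of Liu and Iskhakov (2026). Limits of maximizers are maximizers, so the largest is right-continuous. Holding saving fixed as $x$ varies shows that $V_n$ is Lipschitz with $V_n'=u'(c_n)\le u'(\kappa\underline x)$ almost everywhere.

It remains to bound $c_n-c^n$ from above. For $z\ge\underline x+y$, Jensen's inequality gives $\hat c_n(z)\le\mathbb Ec_{n-1}(z+\sigma Z)\le z$. If $z_n(x)$ is in this range, (5) yields

$$c_n(x)-c^n(x)\le\sup\,(c_{n-1}-c^{n-1})_+.$$

Otherwise, raising $z$ to $\underline x+y+1$ gains at least $\beta u'(\underline x+y+1)$ in continuation value. Its utility cost tends to zero as $x\to\infty$. So in this case $c_n(x)\le x\le C$. ∎

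*Proof of Lemma 3.* Write $Q=(\Phi*\varphi)'$. Every maximizer $s$ in Definition 1 satisfies

$$s-Q(s)=\lambda t,\qquad (\mathcal T\Phi)'(t)=Q(s)/R,\tag{A.1}$$

where the second identity holds whenever the derivative exists.

(a) Substituting $s=\lambda t+b$ gives the Lipschitz bound. Maximizers satisfy $|s|\le|t|+R\ell$. At such points,

$$|(\Phi-\tilde\Phi)*\varphi|\le C(1+\ell+|t|)\,\|\Phi-\tilde\Phi\|_{R\ell}.$$

Apply this at $t$ and at zero.

(b) The measure $\Phi''/d$ is a mixture of the point mass at zero and uniform laws on intervals $[-a,a]$. For the point mass, the claim is Assumption 1(iii). For a uniform law, $q'(s)$ is a positive multiple of $\varphi(s+a)-\varphi(s-a)$, and $q''(0)$ is a positive multiple of $\varphi'(a)$. Both are negative for $s,a>0$.

(c) Let $\Phi\in\mathcal K_{Rd}$. By (b), $Q$ is odd, and on $(0,\infty)$ it is increasing and strictly concave with limit $Rd/2$. For $t>0$, evenness of $\Phi*\varphi$ forces the maximizer to be nonnegative. It is therefore the unique positive root $s(t)$ of $s-Q(s)=\lambda t$. This root is increasing and concave in $t$, and so is $Q(s(t))/R$. Thus $\mathcal T$ maps $\mathcal K_{Rd}$ into $\mathcal K_d$.

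For $\Phi=\Phi_{Rd,0}$ and large $d$, we have $Q(Rd/4)>Rd/4$, so $s(t)>Rd/4$. As $\varphi$ has all moments, $\|\Phi_{d,1}-\Phi_{d,0}\|_d\le C_md^{-m}$ for every $m$. By (a), for any $d$ and all large $L$,

$$\|\Phi_{d,L+1}-\Phi_{d,L}\|_d\le C_mC_0^L(dR^L)^{-m}.$$

This is summable when $R^m>C_0$. The set $\mathcal K_d$ is closed in this norm, which preserves $\lim_{t\to\infty}\Phi(t)/t$.

(d) Take $\Phi,\tilde\Phi$ in classes $\mathcal K$ with $\tilde\Phi'\ge\theta\Phi'$ on $(0,\infty)$, where $\theta\ge1$. For $s>0$,

$$Q(s)=\int_0^\infty\Phi'(t)\,[\varphi(s-t)-\varphi(s+t)]\,dt,$$

and the kernel is positive. Hence $\tilde Q\ge\theta Q$ on $(0,\infty)$, so $\tilde Q'(0)\ge\theta Q'(0)$ and $\tilde s(t)\ge s(t)$. By (A.1), $(\mathcal T\tilde\Phi)'\ge\theta(\mathcal T\Phi)'$ on $(0,\infty)$.

Iterating this comparison gives $S_L(\theta d)\ge\theta S_L(d)$ and $S_{L+1}\le S_L$. By (b) and (c), $S_L\downarrow S_\infty>0$. So $S_L(d)/d$ is positive and nondecreasing for every $L\le\infty$, and $S_1(d)=R\varphi(0)d$. The numbers $d_L=\inf\{d:S_L(d)>1\}$ therefore have the threshold property and increase to $d_\infty$.

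Finally, $\Phi_{Rd,1}''$ is not a point mass, so $S_2(d)<S_1(d)$. On $(0,2d_1]$ we then have $S_2(d)/d\le S_2(2d_1)/(2d_1)<1/d_1$. This gives $d_2>d_1$. ∎

### A.2 Linearizing the Euler equation

**Lemma A.1.** *Let $n,j\ge0$ and $z>\underline x$. Put $r=c_n-c^j$ on $[\underline x,\infty)$ and $r=1$ below $\underline x$. Suppose that*

$$\int r(z+\sigma t)^2|f_\sigma^{(i)}(t)|\,dt\le\Lambda\sigma^2\qquad(0\le i\le3).$$

*Then, for $\sigma$ small in terms of $\Lambda$ and for $0\le i\le3$,*

$$\sigma^i(\hat c_{n+1}-c^j)^{(i)}(z)=(-1)^i\int r(z+\sigma t)f_\sigma^{(i)}(t)\,dt+O_\Lambda(\sigma^2),$$

*uniformly in $n$, $j$ and $z$.*

*Proof.* Let $c_*=c^j(z)$, which is comparable to $z$, and let $g(w)=u'(c_n(w))\mathbf 1\{w\ge\underline x\}$. Only points $w\ge z-y$ enter the integrals. For these,

$$\frac{g(w)-u'(c_*)}{u''(c_*)}=\frac{w-z}{A_j}+r(w)+O\big((w-z)^2+r(w)^2\big).$$

For $w\ge\underline x$ this is Taylor's formula, since $c_n(w)\ge\kappa\max\{\underline x,z-y\}\ge z/C$. For $w<\underline x$ it holds because $z$ is then bounded and $r(w)=1$.

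Holding $c_*$ fixed, put $E=(u'(\hat c_{n+1})-u'(c_*))/u''(c_*)$. Let $b_i$ be the signed integral in the statement. By Cauchy–Schwarz, $b_i=O(\sigma)$. Differentiating the density and using $\mathbb EZ=0$ gives

$$\sigma^iE^{(i)}(z)=b_i+\mathbf 1\{i=1\}\,\sigma/A_j+O(\sigma^2).$$

Now $\hat c_{n+1}=c_*(1-\gamma E/c_*)^{-1/\gamma}$. As a function of $E$, this has derivative one at zero. Its next two derivatives are uniformly bounded near zero, because $c_*\ge\kappa\underline x$. The chain rule finishes the proof. ∎

### A.3 Jumps that are large relative to the noise

**Lemma A.2 (the first jumps).** *For $1\le k\le n$, let $p_{n,k}=\inf\{x:z_n(x)>x_{k-1}\}$. Put $p_{n,0}=\underline x$ and $p_{n,n+1}=\infty$. Fix $k\ge0$. As $\sigma\to0$, uniformly in $n\ge k$, we have $p_{n,k}\to x_k$, and on $[p_{n,k},p_{n,k+1})$ the policy $c_n$ is continuous and equals $c^k+O_k(\sigma^2)$.*

*Proof.* The deterministic value functions have a common Lipschitz constant and $\beta<1$. Hence $\sup_{n,x}|V_n-V_n^{[0]}|=O(\sigma)$. By Lemma 1, the $V_n^{[0]}$ have only finitely many distinct restrictions to any bounded set. So, along any sequence with $\sigma\to0$ and bounded wealth, limit points of optimal choices are deterministic optimal choices at the limiting wealth.

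A deterministic choice is below $x_{k-1}$ when $x<x_k$, is above it when $x>x_k$, and never equals any of $x_0,\dots,x_{n-1}$. This proves $p_{n,k}\to x_k$. It also gives $\eta>0$, depending on $k$, such that for small $\sigma$ the function $z_n$ maps $[p_{n,k},p_{n,k+1})$ into

$$[x_{k-1}+2\eta,\ x_k-2\eta].$$

The lower bound is omitted when $k=0$, and the upper bound when $k=n$.

We now use induction on $k$. For $k=0<n$, the probability of clearing the floor from this interval tends to zero. Thus $\chi_n\to\infty$ uniformly there, which forces $z_n=y$ and $c_n=c^0$.

For $k\ge1$ and $z$ in the interval, the induction hypothesis makes $r=c_{n-1}-c^{k-1}$ of order $\sigma^2$ within distance $\eta$ of $z$. Elsewhere $|r(w)|\le C_k(1+|w-z|)$: either $z$ is bounded, or $k=n$ and Lemma 2(c) applies. Lemma A.1 gives

$$\hat c_n=c^{k-1}+O_k(\sigma^2),\qquad \hat c_n'=1/A_{k-1}+O_k(\sigma)>0$$

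on the interval. Lemma 2(b) yields both claims. ∎

To follow deeper jumps, fix a large $k_0\ge4$. For $n\ge k\ge k_0$ define the *cell*

$$\Omega_{n,k}=\big\{x:\lambda^{1/2+1/k}<\lambda^kx/\bar x<\lambda^{-1/2-1/k}\big\},$$

omitting the upper bound when $n=k$. Let $\Omega^-_{n,k}$ consist of its points at distance more than one from its complement. Lemma 2(c) and monotonicity give, for large $k_0$,

$$z_{n+1}(x)=\lambda x+O(1)\ \text{ for }x\le\bar x\lambda^{-k-2},\qquad z_{n+1}(\Omega_{n+1,k+1})\subset\Omega^-_{n,k}.\tag{A.2}$$

The inclusion holds because the margin between the cells has order $\lambda^{-k}/k^2$.

Given a *center* $\xi\in\Omega_{n,k}$ with $\lambda^k\xi\le\bar x/\lambda$, put $j(x)=k-1$ for $x<\xi$ and $j(x)=k$ for $x\ge\xi$. The *residual* on the cell is

$$e(x)=c_n(x)-c^{j(x)}(x).$$

For $z\in\Omega^-_{n,k}$, $w\ge z-y$ and $r=c_n-c^{j(z)}$, we have

$$|r(w)|\le|e(w)|\,\mathbf 1\{w\in\Omega_{n,k}\}+C\big(R^{-k}+|w-z|\big)\,\mathbf 1\big\{|w-z|\ge\min(1,|z-\xi|)\big\}.\tag{A.3}$$

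Indeed, if $w$ is in the cell but on the other side of $\xi$, then $|\delta_k(w)|\le|\delta_k(\xi)|+|w-\xi|\le CR^{-k}+|w-z|$. If $w$ is outside the cell, then $|w-z|\ge1$. Lemma 2(c) gives $|r(w)|\le C(1+\mu^kw)$, which suffices when $z\le\bar x\lambda^{-k-1}$. For larger $z$ we have $j(z)=k=n$, and $r$ is bounded.

**Lemma A.3 (large jumps persist).** *For large $k_0$ there is $\omega>0$ such that the following holds for small $\sigma$. If $n\ge k\ge k_0$ and $\sigma R^k\le\omega$, then $c_n$ has exactly one discontinuity $\xi_{n,k}$ in $\Omega_{n,k}$. With this center, for every $m\ge1$,*

$$\sup|e|\le B_m\big(\sigma^2+\sigma(\sigma R^k)^m\big),\tag{A.4}$$

*where $B_m$ does not depend on $n$, $k$ or $\sigma$. Moreover $\lambda^k\xi_{n,k}/\bar x\in(\lambda^{1/4},\lambda^{-1/4})$, and this ratio tends to one as $k\to\infty$ and $\sigma\to0$, uniformly in $n$.*

*Proof.* By (3), choose a neighborhood $U\subset(\bar x\lambda^{1/4},\bar x\lambda^{-1/4})$ of $\bar x$ such that $\delta_k(x)\ge DR^{-k}/2$ whenever $\lambda^kx\in U$ and $k$ is large.

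We pass from $(n,k)$ to $(n+1,k+1)$. The induction hypothesis is that the cell contains a single discontinuity $\xi$, that $\lambda^k\xi\in U$, and that $E_k:=\sup|e|\le\sigma$. Lemma A.2 starts the induction at $k_0$, with $E_{k_0}=O(\sigma^2)$.

*Step 1: optimal choices avoid $\xi$.* If $\omega\le D/8$, consumption drops by at least $DR^{-k}/4$ at $\xi$. Put $\Gamma=\lambda^{k(\gamma+1)}$. Since $w-c_n(w)$ is nondecreasing and $\kappa w\le c_n(w)\le w$, the measure $V_n''$ satisfies

$$V_n''\ge-C\Gamma\,dw+a\Gamma R^{-k}\,\mathrm{Dirac}_\xi\qquad\text{on }[\xi-y-2,\infty),$$

for a constant $a>0$.

Let $z=z_{n+1}(x)$ with $x\in\Omega_{n+1,k+1}$, and suppose that $|z-\xi|\le\eta R^{-k}$ with $\eta\le1/4$. Within distance one of $z$, the current-utility term of $J_x$ has second derivative at least $-C\Gamma$. Hence, for $0<b\le1$,

$$J_x(z+b)+J_x(z-b)-2J_x(z)\ge\Gamma\big[-Cb^2+aR^{-k}(b-|z-\xi|-\sigma\mathbb E|Z|)\big].$$

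Take $b=4\eta R^{-k}$. Fix $\eta<a/(8C)$, and then take $\omega$ so small that $\omega\,\mathbb E|Z|\le\eta$. The right side is positive, contradicting optimality.

*Step 2: the new jump.* By Step 1, $z_{n+1}$ jumps over $\xi$ at some point $\xi'$. By (A.2),

$$|\lambda^{k+1}\xi'-\lambda^k\xi|\le C\lambda^k.$$

These errors are summable, so the rescaled jumps remain in $U$ when $k_0$ is large and $\sigma$ is small. Summing instead from an arbitrarily large fixed level, and using Lemmas 1 and A.2, proves the claimed limit.

*Step 3: the new residual.* For any $z\in\Omega^-_{n,k}$ with $|z-\xi|\ge\eta R^{-k}$, (A.3) gives

$$|r(z+\sigma t)|\le E_k+C\sigma|t|\,\mathbf 1\{|t|\ge\eta/(\sigma R^k)\}.$$

Lemma A.1 applies with a fixed $\Lambda$. With (5) and the moment bounds, it yields

$$E_{k+1}\le R^{-1}\big[E_k+C\sigma^2+C_m\sigma(\sigma R^k)^m\big].$$

Iteration proves (A.4), with $B_m$ independent of $\omega$. Taking $m=1$ and $\omega$ small preserves $E_{k+1}\le\sigma$.

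The case $i=1$ of Lemma A.1 gives $\hat c_{n+1}'(z)\ge\kappa-C(\sigma+\omega)>0$. So $\chi_{n+1}$ is strictly increasing on each side of the avoided interval, and there is no other discontinuity in the cell. ∎

### A.4 Jumps that are comparable to the noise

Consider a sequence $(\sigma,n,k,\xi)$ with $\sigma\to0$, $n\ge k$, $DR^{-k}/\sigma\to d\in(0,\infty)$ and $\lambda^k\xi\to\bar x$. Put

$$\tilde c=\tfrac12(c^{k-1}+c^k),\qquad P(t)=\sigma^{-1}(\tilde c-c_n)(\xi+\sigma t).$$

We call the sequence a *front of type $(d,\Phi,\zeta)$* if the residual on $\Omega_{n,k}$ and the profile $P$ satisfy:

- (F1) $\sup|e|=O(\sigma)$.
- (F2) $\lim_{W\to\infty}\limsup_{\sigma\to0}\sup_{|x-\xi|\ge W\sigma}|e(x)|/\sigma\le\zeta$.
- (F3) $\int_0^tP\to\Phi(t)$ locally uniformly.

On bounded sets of $t\ne0$, (3) gives

$$P(t)=\tfrac d2\operatorname{sign}t-e(\xi+\sigma t)/\sigma+o(1).\tag{A.5}$$

In particular, $\Phi$ is Lipschitz. If $\zeta=0$, its slope tends to $\pm d/2$ at $\pm\infty$.

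**Lemma A.4 (descendant of a front).** *Given a front of type $(d,\Phi,\zeta)$, put $\xi'=(\xi-y)/R+\tilde c(\xi)/\lambda$.*

*(a) The sequence $(\sigma,n+1,k+1,\xi')$ is a front of type $(d/R,\mathcal T\Phi,\zeta)$.*

*(b) The function $s\mapsto\lambda\chi_{n+1}'(\xi+\sigma s)$ converges to $1-(\Phi*\varphi)''$ in $C^2$ on bounded intervals.*

*(c) Suppose that $\zeta=0$ and $\Phi\in\mathcal K_d$. For some $W$ and all small $\sigma$, we have $\chi'_{n+1}(z)>0$ at every $z\in\Omega^-_{n,k}$ with $|z-\xi|\ge W\sigma$. The new residual is at most $(d/R+o(1))\sigma$ in absolute value.*

*Proof.* By (F1) and (A.3), $|r(z+\sigma t)|\le C\sigma(1+|t|)$ for every $z\in\Omega^-_{n,k}$. Here and in the rest of this proof, constants may depend on the front. Thus Lemma A.1 applies throughout this interval, and $\hat c_{n+1}(z)=c^{j(z)}(z)+O(\sigma)$.

For $|z-\xi|\ge W\sigma$, split the integrals at $|t|=W/2$ and use (F2). This gives

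$$|\hat c_{n+1}(z)-c^{j(z)}(z)|\le(\zeta+o(1))\sigma,\qquad \hat c_{n+1}'(z)\ge\kappa-C\zeta-o(1),\tag{A.6}$$

where first $\sigma\to0$ and then $W\to\infty$. The first claim in (c) follows.

Near the center, $P$ converges weak-$*$ to $\Phi'$ on bounded intervals, and it grows at most linearly. Convolution with a mean-zero density leaves affine functions unchanged. Lemma A.1 and Assumption 1 therefore give

$$\sigma^{-1}(\tilde c-\hat c_{n+1})(\xi+\sigma s)\to Q(s):=(\Phi*\varphi)'(s)$$

in $C^3$ on bounded intervals. Since $\mu+\kappa=1$, in the same sense

$$\lambda\sigma^{-1}\big(\chi_{n+1}(\xi+\sigma s)-\xi'\big)\to s-Q(s).\tag{A.7}$$

This proves (b).

For (a), note first that $\lambda^{k+1}\xi'\to\bar x$. Let $x\in\Omega_{n+1,k+1}$ and $z=z_{n+1}(x)$. The equation $x=\chi_{n+1}(z)$ gives

$$\lambda(x-\xi')=(\mu+1/A_{j(z)})(z-\xi)+O(\sigma),$$

with coefficient in $[1,2]$. So $|z-\xi|/\sigma$ is large when $|x-\xi'|/\sigma$ is large, and the two differences then have the same sign. Their signs can differ only when $x-\xi'=O(\sigma)$, where $\delta_{k+1}(x)=O(\sigma)$. Now (5) and (A.6) give (F1) and (F2) for the new sequence.

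Next take $x=\xi'+\sigma t$ with $t$ bounded. The optimal choice is $z=\xi+\sigma s$ with $s$ bounded. On this scale the ratio of any two relevant values of $u''$ tends to one. By (4) and (A.7), a positive affine transformation of $J_x(\xi+\sigma s)$ therefore converges locally uniformly in $s$ to

$$(\Phi*\varphi)(s)-\tfrac12(s-\lambda t)^2.$$

Limit points of the optimal $s$ maximize this function.

Average (5) over $j=k-1$ and $j=k$. Both brackets are $O(\sigma)$ and $\rho_j\to1/R$, so the new profile equals $Q(s)/R+o(1)$, uniformly for bounded $t$. By (A.1), it converges to $(\mathcal T\Phi)'$ almost everywhere. Dominated convergence gives (F3).

If $\Phi\in\mathcal K_d$, then $|Q|\le d/2$. The residual bound in (c) follows from (A.5) near $\xi'$ and from (F2) elsewhere. ∎

**Lemma A.5 (the limiting front).** *Every sequence with $\sigma\to0$, $n\ge k$ and $DR^{-k}/\sigma\to d\in(0,\infty)$ has a subsequence that, for suitable centers, is a front of type $(d,\Phi_{d,\infty},0)$.*

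*Proof.* Fix $m\ge1$ with $R^m>C_0$, and put $\zeta_i=B_m(D/(dR^i))^m$. For each large fixed $i$, Lemma A.3 applies at $(n-i,k-i)$. By (A.5) and the Arzelà–Ascoli theorem, a subsequence at that level is a front of type $(dR^i,\Phi,\zeta_i)$, with $|\Phi'-\Phi'_{dR^i,0}|\le\zeta_i$. A diagonal subsequence serves for all large $i$.

Apply Lemma A.4 $i$ times. At $(n,k)$ we obtain centers $\xi^{(i)}$ and fronts of type $(d,\Phi^{(i)},\zeta_i)$. Lemma 3(a) gives

$$\|\Phi^{(i)}-\Phi_{d,i}\|_d\le C_0^i\zeta_i\to0.$$

Hence $\Phi^{(i)}\to\Phi_{d,\infty}$ locally uniformly.

Fix a large $i_0$ with $\zeta_{i_0}<d/2$. For each $i\ge i_0$ we have $\xi^{(i)}-\xi^{(i_0)}=O(\sigma)$. Otherwise, apply (F2) for both centers at their midpoint along a subsequence. This gives $|\delta_k|\le(\zeta_i+\zeta_{i_0}+o(1))\sigma$ there, contradicting (3).

Consequently (F2) holds at $\xi^{(i_0)}$ with every $\zeta_i$, and hence with $\zeta=0$. Also

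$$\Phi^{(i)}(t)=\Phi^{(i_0)}(t+\tau_i)-\Phi^{(i_0)}(\tau_i)$$

for some real $\tau_i$. If the $\tau_i$ were unbounded, the limit $\Phi_{d,\infty}$ would be $dt/2$ or $-dt/2$, neither of which is even. So they have a finite limit point $\tau$, and the centers $\xi^{(i_0)}+\sigma\tau$ have the required properties. ∎

### A.5 Proofs of the theorems

*Proof of Theorem 1.* We may assume that $\varepsilon<1/2$ and, after reducing $\omega$, that $D/\omega>Rd^*$.

*Step 1: critical cells.* Take a sequence with $\sigma\to0$, $n\ge k$ and $DR^{-k}/\sigma\to d\in(0,\infty)$. By Lemma A.5, a subsequence at $(n-1,k-1)$ is a front of type $(Rd,\Phi_{Rd,\infty},0)$, with some center $\xi$.

By Lemma A.4, $\chi_n'>0$ on $\Omega^-_{n-1,k-1}$ outside a window $|z-\xi|\le W\sigma$. Inside the window, the rescaled $\lambda\chi_n'$ converges in $C^2$ to $1-q$, where $q=(\Phi_{Rd,\infty}*\varphi)''$.

By Lemma 3(b), $1-q$ has positive second derivative near zero and nonzero first derivative away from zero. So for small $\sigma$, the function $\chi_n'$ strictly decreases and then strictly increases on the window. The set where it is negative is an interval, possibly empty.

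By (A.2), $z_n$ passes from one side of the window to the other as $x$ crosses $\Omega_{n,k}$. The test following Lemma 2 shows that the cell contains exactly one discontinuity if that interval is nonempty, and none otherwise. Since $q(0)=S_\infty(d)$, the first case eventually holds if $d>d^*$, and the second if $d<d^*$.

Any such discontinuity, multiplied by $\lambda^k$, tends to $\bar x$. In all cases, Lemma A.4(c) bounds the residual on the cell by $(d+o(1))\sigma$.

*Step 2: higher wealth.* Fix a small $d'\in(0,d^*/R)$, and let $k_1$ be the least integer with $DR^{-k_1}\le d'\sigma$. Step 1 and a subsequence argument bound the residual on $\Omega_{n,k_1}$ by $2d'\sigma$, for suitable centers, all small $\sigma$ and all $n\ge k_1$. For $j\le n$ we also have

$$|c^j(x)-c^n(x)|\le C(\mu^jx+R^{-j}).\tag{A.8}$$

Hence

$$|c_n-c^n|\le C_1d'\sigma\tag{A.9}$$

on $\Omega_{n,k_1}$, with $C_1$ independent of $d'$. On the unbounded part of the cell, when $n=k_1$, the left side is the absolute residual itself. Choose $d'$ so that $C_1d'\sup_\sigma\|f_\sigma'\|_1<\kappa/2$.

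We extend (A.9) to the half-line $\mathcal H=\Omega_{k_1,k_1}$ by induction on $n$. The case $n=k_1$ is already proved. Let $n>k_1$ and $x>\bar x\lambda^{-k_1-1/2}$. By (A.2) and monotonicity, $z_n(x)>\inf\mathcal H+y$.

At every $z>\inf\mathcal H+y$, next-period cash lies in $\mathcal H$ with probability one. Lemma A.1 and the induction hypothesis give

$$|\hat c_n(z)-c^{n-1}(z)|\le C_1d'\sigma+C\sigma^2,\qquad \hat c_n'(z)\ge\kappa/2-C\sigma>0.$$

Since $R>1$, (5) restores (A.9) for small $\sigma$. The derivative bound shows that $c_n$ is continuous for $x>\bar x\lambda^{-k_1-1/2}$. So there is no discontinuity beyond cell $k_1$.

*Step 3: counting.* Lemma A.2 settles the horizons $n\le k_0$. For longer horizons, it gives exactly $k_0$ discontinuities up to the right end of cell $k_0$. By Step 2, all others lie in the overlapping cells $k_0<k\le\min\{n,k_1\}$.

Each cell with $\sigma R^k\le\omega$ contains exactly one, by Lemma A.3. For the remaining cells, $DR^{-k}/\sigma$ lies in the compact interval $[d'/R,D/\omega]$. Step 1 and a subsequence argument show that, for small $\sigma$ and all $n$, each of these cells contains at most one discontinuity. It contains one if $k\le K(\sigma)-\varepsilon$, and none if $k\ge K(\sigma)+\varepsilon$.

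A discontinuity $x$ found in cell $k$ has $\lambda^kx/\bar x\in(\lambda^{1/4},\lambda^{-1/4})$, so it belongs to no other cell. This proves the count.

At most one integer lies within $\varepsilon$ of $K(\sigma)$, so the occupied levels form an initial segment. The location claim follows from Lemma A.2 for bounded $k$. For large $k$, it follows from Lemma A.3, Step 1 and $\lambda^kx_k\to\bar x$. ∎

*Proof of Theorem 2.* Each backward step now passes from $(n,L)$ to $(n+1,L+1)$. We check that the inductions can also start from a deterministic policy.

By Lemma 1 and (A.8), that policy satisfies Lemma 2(a) and (c). It has the form asserted in Lemmas A.2 and A.3, with discontinuities at $x_k$ and zero residual. The bound $|V_n^{[L]}-V_n^{[0]}|=O(\sigma)$ follows as before. Thus Lemma 2 and Lemmas A.1–A.4 hold for the rollout policies with the same proofs.

In place of Lemma A.5, observe that the deterministic policy at $(n-L,k-L)$, centered at $x_{k-L}$, is a front of type $(dR^L,\Phi_{dR^L,0},0)$. After $L-1$ applications of Lemma A.4, it has type $(Rd,\Phi_{Rd,L-1},0)$. Step 1 of the preceding proof therefore holds with $S_L$ and $d_L$.

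In Step 2, use induction on the rollout depth from $0$ to $L$, with the same $k_1$ throughout. At depth zero, (A.9) holds on all of $\mathcal H$ by Lemma 1 and (A.8). Step 3 is unchanged. ∎

## References

BERTSEKAS, D. P. (2025): *A Course in Reinforcement Learning*: Athena Scientific, 2nd edition.

BIRNBAUM, Z. W. (1948): "On random variables with comparable peakedness," *Annals of Mathematical Statistics*, 19 (1), 76–81.

CAI, Y., AND K. L. JUDD (2023): "A simple but powerful simulated certainty equivalent approximation method for dynamic stochastic problems," *Quantitative Economics*, 14 (2), 651–687.

CARROLL, C. D. (2006): "The method of endogenous gridpoints for solving dynamic stochastic optimization problems," *Economics Letters*, 91 (3), 312–320.

CLAUSEN, A., AND C. STRUB (2020): "Reverse calculus and nested optimization," *Journal of Economic Theory*, 187, 105019.

GALLIPOLI, G., AND L. NESHEIM (2013): "Non-convexities in dynamic programming problems," Working Paper.

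GOODMAN, J., AND Z. XIN (1992): "Viscous limits for piecewise smooth solutions to systems of conservation laws," *Archive for Rational Mechanics and Analysis*, 121, 235–265.

HOPF, E. (1950): "The partial differential equation $u_t+uu_x=\mu u_{xx}$," *Communications on Pure and Applied Mathematics*, 3, 201–230.

HUBBARD, R. G., J. SKINNER, AND S. P. ZELDES (1995): "Precautionary saving and social insurance," *Journal of Political Economy*, 103 (2), 360–399.

ISKHAKOV, F., T. H. JØRGENSEN, J. RUST, AND B. SCHJERNING (2017): "The endogenous grid method for discrete-continuous dynamic choice models with (or without) taste shocks," *Quantitative Economics*, 8 (2), 317–365.

KARLSEN, K. H., AND N. H. RISEBRO (1997): "An operator splitting method for nonlinear convection-diffusion equations," *Numerische Mathematik*, 77, 365–382.

LIU, W., AND F. ISKHAKOV (2026): "Policy-tree descendant algorithm for solving consumption–saving problems with a safety net," arXiv:2612.26923.

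MA, Q., AND A. A. TODA (2022): "Asymptotic linearity of consumption functions and computational efficiency," *Journal of Mathematical Economics*, 98, 102562.

NISHIMURA, K., R. RUDNICKI, AND J. STACHURSKI (2006): "Stochastic optimal growth with nonconvexities," *Journal of Mathematical Economics*, 42, 74–96.

WELLSCHMIED, F. (2021): "The welfare effects of asset mean-testing income support," *Quantitative Economics*, 12, 217–249.
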